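\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Graph Selection When Most Neurons Are Hidden: Sharp Limits for Learning Functional Connectivity from a Random Subsample}
\author{Claude}
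\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural recording covers a small part of a circuit, and the hidden neurons can induce dependencies far stronger than the direct connections. Standard guarantees for Gaussian graph selection assume that this latent effect has low rank or is negligible. We show that neither is needed when the recorded neurons are a random sample. Take any well-conditioned Gaussian graphical model on $N$ neurons with degree at most $d$ and edge weights between $\theta$ and $\mu$ in magnitude. Select each neuron with known probability $\xi\le 1/2$, and observe $n$ samples of the selected neurons. The graph among them can be recovered exactly, in polynomial time, once $\theta$ exceeds a constant multiple of
\[
\sqrt{\frac{\log N}{n}}+\mu^2\min\Big\{d,\sqrt{\frac{d\log N}{\xi}}\Big\}.
\]
Under mild side conditions, no estimator succeeds below a constant multiple of this level. Thus there is a critical recording fraction. Below it, unlimited data do not determine the graph. Above it, the sample size has the same order as if no neuron were hidden. Our estimator combines thresholding with random complex sampling weights whose moments all equal one.
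\end{abstract}

\section{Introduction}

Calcium imaging and multi-electrode arrays record thousands of neurons at once, and graphical models are a common way to turn such data into a map of functional connections. Most inputs to a recorded neuron, however, come from neurons that are never recorded. Two unconnected neurons that share many hidden neighbors can look more strongly coupled than any connected pair. An experimenter therefore needs to know what fraction of the circuit must be recorded, and for how long, before the direct connections can be separated from the effects of everything else. We answer both questions, up to constants, for randomly sampled neurons.

\subsection{Related Work}

Let $X\sim\mathcal N(0,\Sigma)$ describe the activity of all $N$ neurons, and let $\Theta=\Sigma^{-1}$. Neurons $i\ne j$ are connected when $\Theta_{ij}\neq0$. We observe a set $O$ of $p$ neurons, and the remaining set $H$ is hidden. The target is the support of $\Theta_{OO}$, whereas the data have precision matrix
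\begin{equation}\label{eq:schur}
(\Sigma_{OO})^{-1}=\Theta_{OO}-L,\qquad L=\Theta_{OH}\Theta_{HH}^{-1}\Theta_{HO}.
\end{equation}

\citet{cpw} separate the two terms when $L$ has low rank and is incoherent, using $n\gtrsim p$ samples; see \citet{peng} for a recent robust variant. A second approach treats $L$ as a small perturbation and removes it by thresholding \citep{renzhou,vinci}. Our starting point is the paper of \citet{wangallen}, who advocate thresholding for neural data, where the hidden variables are numerous. They show that the thresholded graphical Lasso selects the graph under eigenvalue bounds. Their result requires the latent variables to change each covariance by only $O(\sqrt{\log p/n})$, so the latent effect must vanish as data accumulate.

Other work uses randomness in the network or in the experiment. \citet{matta} and \citet{santos} recover observed subgraphs of diffusion networks whose hidden part is an Erd\H{o}s--R\'enyi graph. \citet{brinkman} calculate how hidden neurons distort measured interactions. \citet{soudry} change the recorded set over time so that the whole circuit is eventually seen, and the missing data model of \citet{lw12} likewise redraws the observed set for each sample. In our setting the graph is arbitrary and a hidden neuron stays hidden.

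The idea that observed covariates, viewed as a random subset of all covariates, carry information about omitted ones is due to \citet{altonji}. In random matrix theory, \citet{lejeune} show that inverting a random sketch of a matrix acts asymptotically like ridge regularization, and \citet{ameli} extrapolate the spectrum of a matrix from a random principal submatrix. These results do not address exact graph selection.

\subsection{Contribution}

We determine the minimum signal strength for graph selection among randomly recorded neurons. Theorem~\ref{thm:upper} gives a polynomial-time estimator, and Theorem~\ref{thm:lower} gives a matching lower bound. We impose no irrepresentable condition, no sign restriction, no random graph model and no condition on the rank of $L$. The recorded fraction may tend to zero, $n$ may be much smaller than $p$, and the entries of $L$ may exceed the true edge weights by a diverging factor. To our knowledge, no earlier graph selection guarantee covers this regime. The method also recovers directed acyclic graphs with a known ordering, a case of a question raised by \citet{wangallen}.

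The main new tool is a family of complex sampling weights. They remove the bias from subsampling to all orders, yet are close enough to positive weights for iterative thresholding to converge.

\section{Reweighted Neighborhood Selection}

For a matrix $M$, let $\|M\|$ be its spectral norm, $\|M\|_\infty$ its largest entry in modulus, and $M^\circ$ its off-diagonal part. Let $\hS$ be the uncentered sample covariance. The estimator takes as input the recording probability $\xi$, an eigenvalue bound $\kappa\ge2$ and a signal level $\theta$. Set
\begin{equation}\label{eq:tuning}
\eta=\frac1{2\kappa^3},\qquad \delta=\frac{\eta^2}{4},\qquad R=\frac{40}{\delta^2},\qquad \tau=\frac{\delta\theta}{4\kappa},\qquad q=\frac{\xi}{1+4/R^2}.
\end{equation}
Proofs are collected in the Supplementary Materials.

\subsection{Complex Sampling Weights}

Give every hidden neuron the weight $W_k=0$. Independently for each recorded neuron, put $W_k=1/q$ with probability $q/\xi$. Otherwise put $W_k=(R/q)e^{\sqrt{-1}\,\phi}$, where $\phi\in[0,2\pi)$ has density
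\begin{equation}\label{eq:density}
\frac1{2\pi}\Big\{1-\frac12\sum_{m\ge2}(1-q^{m-1})R^{2-m}\cos m\phi\Big\}.
\end{equation}
We call weights of the second kind \emph{circular}, and we write $W=\diag(W_1,\dots,W_N)$.

\begin{lemma}\label{lem:weights}
If neurons are recorded independently with probability $\xi$, then the $W_k$ are i.i.d.\ and
\[
\E W_k^m=1\quad\text{and}\quad \E(W_k-1)^m=0\qquad\text{for every integer }m\ge1.
\]
Moreover, $1/\xi\le|W_k|\le 2R/\xi$ for $k\in O$, $\E|W_k|^2\le10/\xi$, and $\E|W_k|=1+4/R$, of which the circular weights contribute $4/R$.
\end{lemma}

Any polynomial in the weights therefore has expectation equal to its value at $W=I$, which corresponds to recording every neuron.

\subsection{Thresholded Regression}

For $z\in\mathbb C$, let $\cT(z)=(z/|z|)\min\{|z|,(1+\delta)(|z|-\tau)_+\}$, with $\cT(0)=0$. This is the firm thresholding rule of \citet{gaobruce}. To regress a response $Y$ on a set $\cI$ of neurons, let $\hat b_j$ be the sample covariance of $X_j$ and $Y$. Start from $x^0=0$ and, for $j\in\cI\cap O$, iterate
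\begin{equation}\label{eq:iter}
x_j^{t+1}=\cT\Big(x_j^t+\eta\Big[\hat b_j-\hS_{jj}x_j^t-\sum_{k\in\cI\cap O,\ k\ne j}\hS_{jk}W_kx_k^t\Big]\Big).
\end{equation}
Let $\hat x$ be the iterate after $\lceil\delta^{-1}\log n\rceil$ steps. The same data and weights are used at every step.

\emph{Reweighted neighborhood selection} runs \eqref{eq:iter} for each $i\in O$, with $Y=X_i$ and $\cI=\{1,\dots,N\}\setminus\{i\}$. It reports the edge sign $\widehat E_{ij}=-\sign(\operatorname{Re}\hat x_j)$ if $|\operatorname{Re}\hat x_j|>\theta/(2\kappa)$, and $\widehat E_{ij}=0$ otherwise. Iterative thresholding is standard \citep{blumensath}, as is the use of nonconvex shrinkage to avoid irrepresentable conditions \citep{zhang,lw17}. What is new in \eqref{eq:iter} is the weighting.

\subsection{Comparison: Complex Weights Versus Inverse Probability Weights}

The classical choice is $W_k=1/\xi$ on $O$ \citep{ht}. It makes the sum in \eqref{eq:iter} unbiased for a fixed vector $x$. The fitted coefficients, however, depend nonlinearly on the weights, and so acquire a bias from their higher moments. No real weight can satisfy Lemma~\ref{lem:weights}, because $\E(W_k-1)^2=0$ would force $W_k=1$. Complex weights escape this obstruction. The device is related to that of \citet{stefanski}, who cancels Gaussian measurement error by adding imaginary noise.

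The next lemma converts the moment identities into an entrywise bound. Define
\[
\Lambda=\frac{\log N}{\xi},\qquad \|h\|_\star=\max\big\{\sqrt\Lambda\,\|h\|_2,\ \Lambda\|h\|_\infty\big\}.
\]

\begin{lemma}\label{lem:resolvent}
For every $K\ge1$ there are $c,C>0$ with the following property. Let $N\geq3$, and let $A$ be a real symmetric matrix of order at most $N$ whose columns satisfy $\|Ae_j\|_\star\le\eps\le c$. Let $Z$ be diagonal with independent complex entries such that $|Z_k|\le K/\xi$, $\E|Z_k|^2\le K/\xi$ and $\E Z_k^m=0$ for all $m\ge1$. Then for each fixed vector $u_0$, with probability at least $1-N^{-4}$, the matrix $I+AZ$ is invertible and
\[
\|(I+AZ)^{-1}u_0-u_0\|_\infty\le C\eps\|u_0\|_\infty.
\]
\end{lemma}

The full inverse thus obeys the bound that Bernstein's inequality gives for its linear term $AZu_0$.

\section{Graph Selection In the Presence of Extensive Latent Variables}

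\subsection{Graph Selection Consistency}

Throughout, $N\ge3$, $d\geq1$ and $0<\theta\le\mu$.

\begin{assumption}\label{as:gauss}
The $n$ activity vectors are i.i.d.\ $\mathcal N(0,\Sigma)$ in $\mathbb R^N$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
\end{assumption}
\begin{assumption}\label{as:graph}
The graph of $\Theta=\Sigma^{-1}$ has maximum degree at most $d$, and $\theta\le|\Theta_{ij}|\le\mu$ on its edges.
\end{assumption}
\begin{assumption}\label{as:sample}
Each neuron belongs to $O$ with known probability $\xi\in(0,1/2]$, independently of the other neurons and of the activity. Only the coordinates in $O$ are observed.
\end{assumption}

Probabilities are taken over $O$, the data and the weights. The critical signal level is
\begin{equation}\label{eq:psi}
\psi=\sqrt{\frac{\log N}{n}}+\psi_0,\qquad \psi_0=\mu^2\min\Big\{d,\sqrt{\frac{d\log N}{\xi}}\Big\}.
\end{equation}
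To interpret $\psi_0$, consider two neurons with $d$ common neighbors. Each neighbor contributes up to order $\mu^2$ to their apparent coupling, for a total of order $d\mu^2$. A survey that reaches a fraction $\xi$ of these neighbors estimates the total with standard error of order $\mu^2\sqrt{d/\xi}$. We show that the same accuracy is attainable when the neighbors are unknown and hidden paths of every length are present.

We first state the result for a single regression.

\begin{proposition}\label{prop:reg}
Let Assumptions~\ref{as:gauss} and~\ref{as:sample} hold, with $d\xi\ge\log N$. Let $\cI$ be a fixed set, and suppose that in each sample $Y=\sum_{k\in\cI}\beta_kX_k+e$. The errors $e$ are i.i.d.\ centered Gaussian with variance at most $\kappa$, independent of $X_\cI$. Suppose that $\beta$ has at most $d$ nonzero entries, all with modulus in $[\theta/\kappa,\kappa\mu]$, and that
\begin{equation}\label{eq:weak}
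\|\Sigma^\circ\|_\infty\le K(\mu+d\mu^2),\qquad \max_j\|\Sigma^\circ e_j\|_2\le K\mu\sqrt d .
\end{equation}
There are $C,C_*$ depending only on $\kappa$ and $K$ such that, if $\theta\ge C_*\psi$, then with probability at least $1-CN^{-2}$,
\[
\max_{j\in\cI\cap O}|\hat x_j-\beta_j|\le C\psi<\frac{\theta}{2\kappa}.
\]
\end{proposition}

Condition \eqref{eq:weak} follows from Assumptions~\ref{as:gauss} and~\ref{as:graph}. When $d\xi<\log N$, too few neighbors are recorded for reweighting to help. In that case we instead set $\widehat E_{ij}=-\sign(\hS_{ij})$ if $|\hS_{ij}|>\theta/(2\kappa^2)$, and $\widehat E_{ij}=0$ otherwise.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:gauss}--\ref{as:sample} hold. There are $C,C_*$ depending only on $\kappa$ such that, if $\theta\ge C_*\psi$, then
\[
\PP\big(\widehat E_{ij}=\sign(\Theta_{ij})\text{ for all distinct } i,j\in O\big)\ge1-C/N .
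\]
\end{theorem}

\subsection{A Matching Lower Bound}

For the lower bound we fix $\gamma\in(0,1)$ and assume
\begin{equation}\label{eq:side}
d\ge65,\qquad d\mu^2\le\frac1{16},\qquad \theta\le\frac\mu2,\qquad \frac{\xi^2N}{d}\ge N^\gamma .
\end{equation}
The second condition keeps our examples well conditioned. The last ensures that many well-separated pairs of neurons are recorded.

\begin{theorem}\label{thm:lower}
There is $c>0$ depending only on $\gamma$ such that the following holds under Assumption~\ref{as:sample} and \eqref{eq:side}. If $\theta\le c\psi$, then for every estimator there is a model satisfying Assumptions~\ref{as:gauss} and~\ref{as:graph}, with $\kappa=2$, on which it recovers the graph on $O$ with probability at most $\exp(-cN^{\gamma/2})$. If $\theta\le c\psi_0$, this remains true for estimators that are given $\Sigma_{OO}$ exactly.
\end{theorem}

The two theorems are easiest to read for edges of comparable size, say $\mu=2\theta$. If $d\theta$ is below a small constant, then $\theta$ dominates $\psi_0$ and any recording fraction suffices. If $d\theta$ is above a large constant, then under \eqref{eq:side} the conditions
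\begin{equation}\label{eq:region}
\xi\gtrsim d\theta^2\log N\qquad\text{and}\qquad n\gtrsim\frac{\log N}{\theta^2}
\end{equation}
are necessary and sufficient, up to constants. The second is already necessary without hidden variables \citep{wwr}. The two resources do not trade off: a longer recording cannot make up for too few neurons, and once the first condition holds, more neurons do not improve the order of $n$.

\subsection{Comparison to Thresholding and the Latent Variable Graphical Model}

As $n\to\infty$ and the penalty tends to zero, the graphical Lasso converges to $(\Sigma_{OO})^{-1}$. Thresholding this limit cannot attain the level $\psi_0$ when $d\xi\gg\log N$.

\begin{proposition}\label{prop:fail}
Let Assumption~\ref{as:sample} and \eqref{eq:side} hold, and let $\theta\le d\mu^2/2$. There is a model satisfying Assumptions~\ref{as:gauss} and~\ref{as:graph}, with $\kappa=2$, for which the following holds with probability tending to one as $N\to\infty$. Some non-edge has an entry of modulus at least $d\mu^2/2$ in $(\Sigma_{OO})^{-1}$, and some edge has an entry of modulus $\theta$. Hence no threshold recovers the graph.
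\end{proposition}

Reweighting therefore lowers the detectable signal by a factor of order $\sqrt{d\xi/\log N}$. For example, take $d\asymp\log^6N$ and $\mu=2\theta\asymp\log^{-4}N$. Spurious entries can then be of order $\log^2N$ times the true edge weights. Even so, by \eqref{eq:region}, it suffices to record a fraction of order $1/\log N$ of the neurons for order $\log^9N$ samples.

The guarantee of \citet{cpw} does not apply here either, since $n\ll p$ and nothing restricts the rank of $L$. On the other hand, both earlier approaches allow any set $O$ for which their conditions on $L$ hold. We replace those conditions on the unseen circuit by a condition on the design of the experiment.

\subsection{Extensions: Limited Field of View and Directed Acyclic Graphs}

Random sampling is needed only among the neighbors of the neuron under study. The method also applies to directed models.

\begin{corollary}\label{cor:ext}
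Let Assumption~\ref{as:gauss} hold, with $d\xi\ge\log N$ and $\theta\ge C_*(\kappa)\psi$. Each conclusion below holds with probability at least $1-C(\kappa)/N$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:graph} hold. Suppose that neurons in a fixed set $F$ are sampled as in Assumption~\ref{as:sample}, and that no others are recorded. Then $\widehat E_{ij}=\sign(\Theta_{ij})$ for all distinct $i,j\in O$ such that every neighbor of $i$ lies in $F$.
\item[(b)] Let Assumption~\ref{as:sample} hold, and let $X=\mathsf BX+e$ with $\mathsf B$ strictly lower triangular and independent Gaussian errors. Suppose that each row and column of $\mathsf B$ has at most $d$ nonzero entries, with moduli in $[\theta,\mu]$. For each $i\in O$, run \eqref{eq:iter} with $Y=X_i$ and $\cI=\{1,\dots,i-1\}$, and threshold $\operatorname{Re}\hat x$ at $\theta/(2\kappa)$. This recovers the signed support of $\mathsf B_{OO}$.
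\end{enumerate}
\end{corollary}

Part (b) uses only the ordering of the recorded variables, and it allows hidden confounders and hidden mediators.

\subsection{Practical Issues}

Known unequal recording probabilities $\xi_k\ge\xi$ reduce to Assumption~\ref{as:sample} by keeping neuron $k$ with probability $\xi/\xi_k$. A uniform sample of $p$ out of a known number $N$ of neurons also reduces to it, with $\xi=p/(2N)$. One keeps a random subset of size $\operatorname{Bin}(N,\xi)$, which exceeds $p$ with probability at most $e^{-p/6}$.

Once the weights are drawn, the estimator takes $O(np^2+p^3\log n)$ arithmetic operations for fixed $\kappa$. The constants in \eqref{eq:tuning} were chosen to keep the proofs short and are very conservative. We have not evaluated the method numerically.

\section{Conclusion}

When neurons are sampled at random, the recorded ones carry enough information to correct for the hidden ones, even if the hidden effects dominate the direct connections. The level $\psi$ in \eqref{eq:psi} describes, up to constants, when this correction permits exact graph selection. Unknown recording probabilities, directed graphs with unknown ordering, and Ising models remain open. Since Lemma~\ref{lem:weights} does not use Gaussianity, the weights may be useful for the last of these.

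\newpage
\appendix
\begin{center}
{\bf\Large Graph Selection When Most Neurons Are Hidden:\\[4pt] Supplementary Materials}
\end{center}

We use three published inequalities.

\medskip\noindent\textbf{(F) Freedman's inequality} \citep[Corollary 1.3]{tropp11}. Let $M_t$ be a martingale of real $m_1\times m_2$ matrices with increments $\|\Delta_t\|\le a$. Suppose that $\sum_t\E_{t-1}\Delta_t\Delta_t^T$ and $\sum_t\E_{t-1}\Delta_t^T\Delta_t$ have norm at most $v$. Then
\[
\PP\big(\max_t\|M_t-M_0\|\ge x\big)\le(m_1+m_2)\exp\{-x^2/(2v+2ax/3)\}.
\]
If $m_1,m_2\le2N$, the deviation is thus at most $C(\sqrt{v\log N}+a\log N)$ with probability at least $1-N^{-8}$. For vectors it suffices that $\sum_t\E_{t-1}\|\Delta_t\|_2^2\le v$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$.

\medskip\noindent\textbf{(S) Random principal submatrices} \citep[Theorem 1.1]{tropp08}. Let $M$ be real symmetric of order at most $N$, and let $O$ contain each index independently with probability $\xi$. For $r\ge2\log N$,
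\[
(\E\|M_{OO}\|^r)^{1/r}\le C\big(r\|M^\circ\|_\infty+\sqrt{\xi r}\max_j\|M^\circ e_j\|_2+\xi\|M^\circ\|\big)+\max_j|M_{jj}|.
\]
By Markov's inequality with $r=3\log N$, we get $\|M_{OO}\|\le C\xi(\max_j\|Me_j\|_\star+\|M\|)$ with probability at least $1-N^{-3}$.

\medskip\noindent\textbf{(G) Gaussian sample covariances} \citep[Theorem 4.6.1]{vershynin}. For a fixed set $T$ and $x>0$, we have $\|(\hS-\Sigma)_{TT}\|\le C\|\Sigma\|(\sqrt y+y)$ with probability at least $1-2e^{-x}$, where $y=(|T|+x)/n$. Take $x=5|T|\log N$ and a union bound. With probability at least $1-N^{-3}$,
\begin{equation}\label{eq:wishart}
\|(\hS-\Sigma)_{TT}\|\le C\kappa\sqrt{|T|\log N/n}\qquad\text{for all $T$ with }|T|\log N\le n .
\end{equation}
Here $\hS$ is the sample covariance of all $N$ neurons. Its hidden entries appear only in the analysis.

\section{Complex Sampling Weights}

\pf{Lemma~\ref{lem:weights}}
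Since $\frac12\sum_{m\ge2}R^{2-m}\le1$, formula \eqref{eq:density} defines a density. For every $m\ge1$ it gives
\[
\E e^{\sqrt{-1}\,m\phi}=-\tfrac14(1-q^{m-1})R^{2-m},
\]
both sides being zero for $m=1$. Unconditionally, a weight equals $1/q$ with probability $q$ and is circular with probability $\xi-q=4q/R^2$. Hence
\[
\E W_k^m=q^{1-m}-\frac{4q}{R^2}\cdot\frac{R^m}{q^m}\cdot\frac{(1-q^{m-1})R^{2-m}}4=1 .
\]
The binomial theorem gives $\E(W_k-1)^m=0$. Direct calculation gives $\E|W_k|=1+4/R$ and $\E|W_k|^2=5/q$. The remaining claims follow from $\xi/2\le q\le\xi$.
\epf

For Lemma~\ref{lem:resolvent} we reveal the entries of $Z$ one at a time. Martingales of rank-one resolvent updates are classical \citep{bai}, and \citet{kyng} use a stopped martingale to control randomized Gaussian elimination. Here the moment condition makes the resolvent itself a martingale, as in the theory of Hardy martingales \citep{garling}.

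\pf{Lemma~\ref{lem:resolvent}}
Let $m$ be the order of $A$, and let $Z^{(t)}=\diag(Z_1,\dots,Z_t,0,\dots,0)$ for $0\le t\le m$. While the inverses exist, define
\[
J^t=(I+AZ^{(t)})^{-1}A,\qquad u^t=(I+AZ^{(t)})^{-1}u_0,\qquad h_t=J^{t-1}e_t .
\]
Since $J^t=A(I+Z^{(t)}A)^{-1}$, the matrix $J^t$ equals its transpose. We have
\[
I+AZ^{(t)}=(I+AZ^{(t-1)})(I+Z_th_te_t^T).
\]
So the next inverse exists whenever $1+Z_tJ^{t-1}_{tt}\ne0$, and then
\begin{equation}\label{eq:update}
J^t=J^{t-1}-y_th_th_t^T,\qquad u^t=u^{t-1}-y_tu^{t-1}_th_t,\qquad y_t=\frac{Z_t}{1+Z_tJ^{t-1}_{tt}} .
\end{equation}

The quadratic variations will involve $\sum_t|h_t(j)|^2$, whose terms come from different times. To control this sum, define a row in which entry $k$ is frozen just before step $k$:
\[
f_j^t(k)=J_{jk}^{\min(t,k-1)},\qquad k=1,\dots,m.
\]
Let $\Pi_t$ be the projection onto coordinates $k>t$. The definition and the symmetry of $J^{t-1}$ give
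\begin{equation}\label{eq:frozen}
f_j^t-f_j^{t-1}=-y_th_t(j)\,\Pi_th_t,\qquad \|\Pi_th_t\|_2\le\|f_t^{t-1}\|_2,\qquad \sum_{k\le t}|h_k(j)|^2\le\|f_j^{t-1}\|_2^2 .
\end{equation}

We follow the processes $J_{jk}^t$, $f_j^t$ and $u_j^t$, and assign them the scales $b=\eps/\Lambda$, $b=\eps/\sqrt\Lambda$ and $b=\|u_0\|_\infty$, respectively. There are at most $3N^2$ processes, and each starts with Euclidean norm at most its scale. Let $\sigma$ be the first time that one of them exceeds twice its scale, with $\sigma=\infty$ if this never happens.

For $t\le\min(\sigma,m)$ we have $|Z_tJ_{tt}^{t-1}|\le2K\eps/\log N\le1/2$ if $c$ is small. Thus step $t$ is defined, $|y_t|\le2|Z_t|$, and
\[
\E_{t-1}y_t=\sum_{r\ge0}(-J_{tt}^{t-1})^r\,\E Z_t^{r+1}=0 .
\]
By \eqref{eq:update} and \eqref{eq:frozen}, each process has increments $-y_th_t(j)w_t$, where $w_t$ equals $h_t(k)$, $\Pi_th_t$ or $u_t^{t-1}$. In all three cases $w_t$ is predictable and $\|w_t\|_2\le2b$. Each process stopped at $\sigma$ is therefore a martingale. Its increments and its predictable quadratic variation are bounded, respectively, by
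\[
\frac{2K}{\xi}\cdot\frac{2\eps}{\Lambda}\cdot2b=\frac{8K\eps b}{\log N}
\qquad\text{and}\qquad
\frac{4K}{\xi}\cdot\frac{4\eps^2}{\Lambda}\cdot4b^2=\frac{64K\eps^2b^2}{\log N}.
\]
The second bound uses the last inequality of \eqref{eq:frozen} at time $\min(\sigma,m)$.

By (F) and a union bound, with probability at least $1-N^{-4}$ every stopped process stays within $C\eps b$ of its initial value. If $C\eps\le1$, none exceeds $2b$, so $\sigma=\infty$. The bound for the processes $u_j^t$ at $t=m$ is the claim.
\epf

\section{Reweighted Regression}

This section works under the hypotheses of Proposition~\ref{prop:reg}. We restrict all matrices to $\cI$, and write $O$ for $O\cap\cI$ and $S$ for the support of $\beta$. Let $D$ and $\widehat D$ be the diagonal parts of $\Sigma$ and $\hS$. Constants $C$ depend on $\kappa$ and $K$ but not on $C_*$, which is chosen last.

Put $\eps=\mu\sqrt{d\Lambda}$ and $\lambda=\sqrt{\log N/n}$. Since $d\ge\Lambda$ and $C_*\psi\le\theta\le\mu$,
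\begin{equation}\label{eq:scales}
\psi=\lambda+\eps\mu,\qquad \eps\le1/C_*,\qquad \lambda\le\theta/C_*,\qquad \mu\Lambda\le\eps,\qquad d\mu^2\Lambda=\eps^2 .
\end{equation}
In particular, \eqref{eq:weak} gives $\|\Sigma^\circ e_j\|_\star\le C\eps$ for all $j$.

We first solve the weighted equations on the true support. This set is not random, so Lemma~\ref{lem:resolvent} applies. We then show that the iteration converges to that solution, using a bound that is uniform over supports.

\begin{lemma}[Control of the oracle solution]\label{lem:oracle}
With probability at least $1-CN^{-3}$, there is a vector $\bar x\in\mathbb C^{\cI}$ supported on $S$ whose residual $\bar r=\hat b-(\widehat D+\hS^\circ W)\bar x$ satisfies
\[
\bar r_S=0,\qquad \|\bar r\|_\infty\le C\psi,\qquad \|\bar x-\beta\|_\infty\le C\psi .
\]
\end{lemma}

\pf{Lemma~\ref{lem:oracle}}
By \eqref{eq:scales}, $d\lambda^2\le\eps^2$. On the event \eqref{eq:wishart} for subsets of $\cI$, the eigenvalues of $\hS_{SS}$ and the diagonal entries of $\widehat D$ therefore lie in $[1/(2\kappa),2\kappa]$. Also $\|\hS-\Sigma\|_\infty\le C\lambda\le\mu$. As $|S|\le d$, it follows that
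\begin{equation}\label{eq:samplecols}
\|\hS^\circ_{Sj}\|_\star\le C\eps\qquad\text{for all } j\in\cI.
\end{equation}

Let $\tilde\beta$ be the least squares fit on all of $S$, hidden neurons included. Given the covariates, the coordinates of $\tilde\beta-\beta$ and of $\hat b-\hS\tilde\beta$ are centered Gaussian. Their variances are at most $\kappa\|\hS_{SS}^{-1}\|/n$ and $\kappa\hS_{jj}/n$, respectively. Hence, with probability at least $1-CN^{-3}$,
\begin{equation}\label{eq:ols}
\|\tilde\beta-\beta\|_\infty+\|\hat b-\hS\tilde\beta\|_\infty\le C\lambda .
\end{equation}
If $S$ is empty, take $\bar x=0$. Otherwise condition on the whole sample, which is independent of $W$, and define
\[
B=\widehat D_{SS}^{-1/2}\hS^\circ_{SS}\widehat D_{SS}^{-1/2},\qquad A=(I+B)^{-1}B,\qquad Z=W_{SS}-I,\qquad u_0=\widehat D_{SS}^{1/2}\tilde\beta_S .
\]
Then $A$ is symmetric, $\|(I+B)^{-1}\|\le C$ and $\|u_0\|_\infty\le C\mu$.

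Suppose $\|g\|_\star\le C\eps$, and let $a=(I+B)^{-1}g$. Then $\|a\|_2\le C\eps/\sqrt\Lambda$. The identity $a=g-Ba$, the Cauchy--Schwarz inequality and \eqref{eq:samplecols} give $\|a\|_\infty\le C\eps/\Lambda$. Thus $\|a\|_\star\le C\eps$. In particular, this bound holds for the columns of $A$.

By Lemmas~\ref{lem:weights} and~\ref{lem:resolvent}, the vector $u=(I+AZ)^{-1}u_0$ exists and satisfies $\|u-u_0\|_\infty\le C\eps\mu$. Set $\bar x_S=\widehat D_{SS}^{-1/2}u$. Since $I+BW_{SS}=(I+B)(I+AZ)$, we have
\[
(\widehat D+\hS^\circ W)_{SS}\,\bar x_S=\hS_{SS}\tilde\beta_S=\hat b_S .
\]
So $\bar r_S=0$, and \eqref{eq:ols} gives the bound on $\bar x-\beta$.

For $j\notin S$, let $g=\widehat D_{SS}^{-1/2}\hS_{Sj}$ and $a=(I+B)^{-1}g=(I-A)g$. Because $W_{SS}u-u_0=(I-A)Zu$,
\[
\bar r_j=(\hat b-\hS\tilde\beta)_j-a^TZu .
\]
Apply Lemma~\ref{lem:resolvent} to
\[
A'=\begin{pmatrix}A&a\\a^T&0\end{pmatrix},\qquad Z'=\begin{pmatrix}Z&0\\0&0\end{pmatrix},\qquad u_0'=\begin{pmatrix}u_0\\0\end{pmatrix}.
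\]
The columns of $A'$ have $\star$-norm at most $C\eps$, and the last coordinate of $(I+A'Z')^{-1}u_0'$ is $-a^TZu$. Hence $|a^TZu|\le C\eps\mu$ with probability at least $1-N^{-4}$. A union bound over $j$ completes the proof.
\epf

On $\mathbb C^O$ define the norm $\|x\|_W^2=\sum_{k\in O}|W_k||x_k|^2$. We use the same symbol for the induced operator norm.

\begin{lemma}[Contraction]\label{lem:contract}
Let $Q=I-\eta(D+\Sigma^\circ W)_{OO}$. With probability at least $1-CN^{-3}$, we have $\|Q\|_W\le1-3\delta$.
\end{lemma}

\pf{Lemma~\ref{lem:contract}}
In this proof let $B=D^{-1/2}\Sigma^\circ D^{-1/2}$. The eigenvalues of $I+B$ lie in $[\kappa^{-2},\kappa^2]$, and $\|Be_k\|_\star\le C\eps$. Let $V=\diag(|W_k|^{1/2})$, and let $V_c$ be obtained from $V$ by keeping only the circular weights.

Split the spectral decomposition as $B=B_1+B_2$. Here $B_1=U\Xi U^T$, with $U^TU=I$, contains the eigenvalues of modulus greater than $\sqrt\eps$. Then $UU^T\preceq B^2/\eps$ and $U|\Xi|U^T\preceq B^2/\sqrt\eps$, so
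\[
\|U^Te_k\|_2^2\le C\eps/\Lambda,\qquad \|B_1\|_\infty\le C\eps^{3/2}/\Lambda .
\]
Since also $\|B_2e_k\|_2\le\|Be_k\|_2$, we get $\|B_2e_k\|_\star\le C\eps$. Together with $\|B_2\|\le\sqrt\eps$, inequality (S) yields
\begin{equation}\label{eq:small}
\|VB_2V\|\le\frac{2R}{\xi}\,\|(B_2)_{OO}\|\le C\sqrt\eps .
\end{equation}

Next, $U^TV^2U=\sum_k|W_k|U^Te_ke_k^TU$ is a sum of independent positive semidefinite matrices, each of norm at most $C\eps/\log N$. Its mean is $(1+4/R)I$, so its variance parameter is also at most $C\eps/\log N$. The same holds for $U^TV_c^2U$, whose mean is $(4/R)I$. By (F), both are within $C\sqrt\eps$ of their means. For $C_*$ large,
\begin{equation}\label{eq:big}
\|VU\|^2\le1+5/R,\qquad \|V_cU\|^2\le5/R .
\end{equation}

The diagonal entries of $\Xi$ lie in $[\kappa^{-2}-1,\kappa^2-1]$. For $C_*$ large, \eqref{eq:small} and \eqref{eq:big} therefore give
\[
\frac1{2\kappa^2}I\preceq I+VBV\preceq2\kappa^2I,\qquad \|VBV_c\|\le\kappa^2\sqrt{10/R}+C\sqrt\eps .
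\]
It follows that $D+V\Sigma^\circ V=D^{1/2}(I+VBV)D^{1/2}$ has eigenvalues in $[\eta,1/\eta]$.

Now restrict all matrices to $O$, and let $\Phi=\diag(W_k/|W_k|)$. We have $\|Q\|_W=\|VQV^{-1}\|$ and
\[
VQV^{-1}=I-\eta(D+V\Sigma^\circ V)-\eta V\Sigma^\circ V_c(\Phi-I).
\]
Consequently,
\[
\|Q\|_W\le1-\eta^2+2\eta\kappa\|VBV_c\|\le1-4\delta+\sqrt{10/R}+C\sqrt\eps\le1-3\delta,
\]
because $\sqrt{10/R}=\delta/2$ and $C_*$ is large.
\epf

\pf{Proposition~\ref{prop:reg}}
Since $d\xi\ge\log N$, a Chernoff bound gives $|S\cap O|\le Cd\xi$ with probability at least $1-N^{-3}$. We work on this event, on \eqref{eq:wishart}, and on the events of Lemmas~\ref{lem:oracle} and~\ref{lem:contract}. The rest of the argument is deterministic.

\emph{The oracle solution is a fixed point.} Let $\widehat Q=I-\eta(\widehat D+\hS^\circ W)_{OO}$. Then \eqref{eq:iter} reads $x^{t+1}=\cT(z^t)$, where $z^t=\widehat Qx^t+\eta\hat b_O$. Restrict $\bar x$ and $\bar r$ to $O$. As $W$ vanishes off $O$,
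\[
\bar z:=\widehat Q\bar x+\eta\hat b_O=\bar x+\eta\bar r .
\]
For $C_*$ large, Lemma~\ref{lem:oracle} gives $|\bar z_j|\le\tau/2$ for $j\notin S$. For $j\in S$ it gives $\bar z_j=\bar x_j$ and $|\bar x_j|\ge\theta/(2\kappa)\ge\tau(1+\delta)/\delta$. The map $\cT$ vanishes for $|z|\le\tau$ and is the identity for $|z|\ge\tau(1+\delta)/\delta$. Hence $\cT(\bar z)=\bar x$. Also, $\cT$ is $(1+\delta)$-Lipschitz on $\mathbb C$, since its radial derivative is at most $1+\delta$ and $|\cT(z)|\le|z|$.

\emph{Contraction on sparse sets.} We have $\|\bar x\|_W\le\rho$, where $\rho=C\mu\sqrt d\le1$. Put
\[
s=\lceil5\xi\rho^2/\tau^2\rceil\le C\xi d\mu^2/\theta^2 .
\]
Each $j\in S\cap O$ contributes at least $\tau^2/\xi$ to $\|\bar x\|_W^2$, so $|S\cap O|\le s$. By \eqref{eq:scales}, $\xi^{-1}\lambda\sqrt s\le C\eps$, and in particular $3s\log N\le n$. Thus \eqref{eq:wishart} gives, for all $T\subseteq O$ with $|T|\le3s$,
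\[
\|(\widehat Q-Q)_{TT}\|_W\le(1+4R/\xi)\,\|(\hS-\Sigma)_{TT}\|\le C\eps\le\delta .
\]
By Lemma~\ref{lem:contract}, $\|\widehat Q_{TT}\|_W\le1-2\delta$ for all such $T$.

\emph{Convergence.} We claim that $x^t$ has fewer than $s$ nonzero entries outside $S$, and that $\|x^t-\bar x\|_W\le(1-\delta)^t\rho$. This holds at $t=0$. Assume it at time $t$. For any $T_1\subseteq O\setminus S$ with $|T_1|\le s$, let $T$ be the union of $T_1$, $S\cap O$ and the support of $x^t$. Then $|T|\le3s$, and
\begin{equation}\label{eq:step}
\|(z^t-\bar z)_T\|_W\le(1-2\delta)\|x^t-\bar x\|_W\le\rho .
\end{equation}
Suppose that $s$ coordinates outside $S$ had $|z_j^t|>\tau$. Taking them as $T_1$ would give $s\tau^2/(4\xi)\le\rho^2$, contrary to the definition of $s$. So $x^{t+1}$ has fewer than $s$ nonzero entries outside $S$. Taking these as $T_1$ in \eqref{eq:step} gives
\[
\|x^{t+1}-\bar x\|_W\le(1+\delta)(1-2\delta)\|x^t-\bar x\|_W\le(1-\delta)^{t+1}\rho,
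\]
which proves the claim.

After $\lceil\delta^{-1}\log n\rceil$ steps, $\|\hat x-\bar x\|_\infty\le1/n\le\psi$. With Lemma~\ref{lem:oracle}, this gives $\|\hat x-\beta_O\|_\infty\le C\psi$, which is less than $\theta/(2\kappa)$ for $C_*$ large.
\epf

\section{Graph Selection Consistency and Extensions}

\pf{Theorem~\ref{thm:upper}}
Let $P=\diag(1/\Theta_{jj})$, whose diagonal entries lie in $[1/\kappa,\kappa]$. From $\Sigma\Theta=\Theta\Sigma=I$ we obtain
\begin{equation}\label{eq:expand}
\Sigma=P-\Sigma\Theta^\circ P=P-P\Theta^\circ P+P\Theta^\circ\Sigma\Theta^\circ P .
\end{equation}
The columns of $\Theta^\circ$ have Euclidean norm at most $\mu\sqrt d$. The first identity therefore gives $\|\Sigma^\circ e_j\|_2\le\kappa^2\mu\sqrt d$, and the second gives
\begin{equation}\label{eq:cov}
|\Sigma_{ij}+P_{ii}P_{jj}\Theta_{ij}|\le\kappa^3d\mu^2\qquad(i\ne j).
\end{equation}
So \eqref{eq:weak} holds with $K=\kappa^3$.

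Suppose $d\xi\ge\log N$. For each neuron $i$, recorded or not, the regression of $X_i$ on all other neurons has coefficients $\beta_j=-\Theta_{ij}/\Theta_{ii}$ and error variance $1/\Theta_{ii}\le\kappa$. Proposition~\ref{prop:reg} applies to it, and a union bound over the $N$ neurons proves the theorem.

Suppose $d\xi<\log N$. Then $\psi_0=d\mu^2$, and $C_*\psi\le\theta\le\mu$ forces $\mu\le1/C_*$ and $n\ge2\log N$. By \eqref{eq:wishart} and \eqref{eq:cov},
\[
|\hS_{ij}+P_{ii}P_{jj}\Theta_{ij}|\le C\psi<\theta/(2\kappa^2)\qquad(i\neq j).
\]
Since $P_{ii}P_{jj}|\Theta_{ij}|\ge\theta/\kappa^2$ on edges, thresholding recovers every sign.
\epf

\pf{Corollary~\ref{cor:ext}}
For (a), if all neighbors of $i$ lie in $F$, then the regression of $X_i$ on the other neurons is supported on $F$. Apply Proposition~\ref{prop:reg} with $\cI=F\setminus\{i\}$, and take a union bound over $i$.

For (b), let $\Omega$ be the diagonal covariance matrix of the errors. Its diagonal entries are conditional variances of $X$, so they lie in $[1/\kappa,\kappa]$. From $\Theta=(I-\mathsf B)^T\Omega^{-1}(I-\mathsf B)$ we get $\|I-\mathsf B\|\le\kappa$ and
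\[
\Theta-\Omega^{-1}=-\Omega^{-1}\mathsf B-\mathsf B^T\Omega^{-1}+\mathsf B^T\Omega^{-1}\mathsf B .
\]
Hence $\Theta^\circ$ has entries of modulus at most $C(\mu+d\mu^2)$ and columns of norm at most $C\mu\sqrt d$. By \eqref{eq:expand}, condition \eqref{eq:weak} holds with $K$ depending only on $\kappa$. The regression of $X_i$ on its predecessors has coefficients $\mathsf B_{ij}$, so Proposition~\ref{prop:reg} and a union bound finish the proof.
\epf

\section{Lower Bounds}

\pf{Theorem~\ref{thm:lower}}
Let $c_1=\min\{1/16,\sqrt{\gamma/132}\}$ and $c\le c_1/2$. If $\theta\le c\psi$, then $\theta\le c_1\psi_0$ or $\theta\le c_1\sqrt{\log N/n}$.

In both cases we draw $\Theta$ from a prior with $M\ge N/(4d)$ independent diagonal blocks, leaving any remaining neurons isolated. All diagonal entries of $\Theta$ equal one. Each block has two terminals $a,b$ and a fair random label, which determines whether they are connected.

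Given that both terminals are recorded, let $P_0,P_1$ be the laws of the block's observation under the two labels, and let $\omega=\int\min(dP_0,dP_1)$. The best test of that label errs with probability $\omega/2$. The posterior factors over blocks, so every estimator has average success probability at most
\[
(1-\xi^2\omega/2)^M\le\exp(-\omega N^\gamma/8).
\]
It suffices to show that $\omega\ge c_2N^{-\gamma/2}$ for an absolute constant $c_2>0$, and then to take $c\le c_2/8$.

\emph{Case 1: $\theta\le c_1\sqrt{\log N/n}$.} A block consists of its two terminals, with $\Theta_{ab}\in\{0,\theta\}$. Then
\[
\operatorname{KL}(P_0\|P_1)=-\frac n2\log(1-\theta^2)\le n\theta^2 .
\]
The inequality $\omega\ge\frac12e^{-\operatorname{KL}(P_0\|P_1)}$ \citep[Lemma 2.6]{tsybakov} gives $\omega\ge\frac12N^{-c_1^2}$.

\emph{Case 2: $\theta\le c_1\psi_0$.} We give the estimator $O$ and $\Sigma_{OO}$, from which it can simulate any number of samples. Let $h=\lfloor(d-1)/2\rfloor$ and $r=\lceil\theta/(2\mu^2)\rceil$. Since $h\ge32$ and $d\le3h$,
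\[
r\le1+\frac{c_1d}{2}\le\frac h8,\qquad \zeta:=\frac{\xi r^2}{h}\le1+\frac32c_1^2\log N .
\]

A block has $2h$ further neurons $k$, carrying signs $s_k=\pm1$. Its only off-diagonal entries are
\[
\Theta_{ak}=\mu,\qquad \Theta_{bk}=\mu s_k,\qquad \Theta_{ab}=\mu^2\sum_ks_k .
\]
The sign vector is uniform among those with $h$ plus signs under label $0$, and among those with $h+r$ plus signs under label $1$. Thus $\Theta_{ab}=0$ or $\Theta_{ab}=2r\mu^2\in[\theta,\mu]$. Degrees are at most $d$, and $\|\Theta-I\|\le\mu\sqrt{2d}+\mu\le1/2$. So Assumptions~\ref{as:gauss} and~\ref{as:graph} hold with $\kappa=2$.

Suppose that both terminals are recorded. By \eqref{eq:schur}, the marginal precision matrix of the block has $(a,b)$ entry $\mu^2\sum_{k\in O}s_k$. Its $(a,a)$ and $(b,b)$ entries depend only on the number of hidden neurons in the block, and its other entries agree with $\Theta$. The observation is therefore equivalent to the recorded set together with the signs of the recorded neurons.

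If there are $n_+$ recorded plus signs and $n_-$ recorded minus signs, sampling without replacement gives
\[
\frac{dP_1}{dP_0}=\prod_{l=0}^{n_+-1}\Big(1+\frac r{h-l}\Big)\prod_{l=0}^{n_--1}\Big(1-\frac r{h-l}\Big)
\]
on the support of $P_0$. Under $P_0$, both counts are $\operatorname{Bin}(h,\xi)$. By Chebyshev's inequality, with probability at least $1/2$ both are within $2\sqrt{\xi h}$ of $\xi h$. On this event $n_\pm\le3h/4$, so $r/(h-l)\le4r/h\le1/2$ in every factor. Using $\log(1\pm x)\ge\pm x-x^2$ for $0\le x\le1/2$, we obtain
\[
\log\frac{dP_1}{dP_0}\ge-|n_+-n_-|\frac{4r}h-(n_++n_-)\frac{16r^2}{h^2}\ge-24\sqrt\zeta-32\zeta\ge-12-44\zeta .
\]
Hence $\omega\ge\frac12e^{-56}N^{-66c_1^2}\ge\frac12e^{-56}N^{-\gamma/2}$.
\epf

\pf{Proposition~\ref{prop:fail}}
Let $\Theta$ have unit diagonal. Divide half of the neurons into pairs joined by an edge of weight $\theta$. Divide the other half into blocks with two unconnected terminals $a,b$ and $d$ further neurons $k$, where $\Theta_{ak}=\Theta_{bk}=\mu$. Leave any remaining neurons isolated. Then $\|\Theta-I\|\le1/2$.

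Independently for each block, with probability at least $\xi^2/2$, both terminals are recorded and at least $d/2$ of the other neurons are hidden. By \eqref{eq:schur}, the $(a,b)$ entry of $(\Sigma_{OO})^{-1}$ then has modulus at least $d\mu^2/2$. Each pair is fully recorded with probability $\xi^2$, and its entry then equals $\theta$. Since $\xi^2N/d\ge N^\gamma$, both events occur somewhere with probability tending to one.
\epf

\end{document}
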